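\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1.1in]{geometry}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\bX}{\mathbf{X}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\frakN}{\mathfrak{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Cp}{\mathbb{C}^+}

\begin{document}

\title{A Short Proof of the Regularity of Limiting Spectral Distributions
of the Mar\v{c}enko--Pastur Type}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $F$ be the limiting spectral distribution of
$\bB_n+n^{-1}\bX_n^*\bA_n\bX_n$ in the Mar\v{c}enko--Pastur model, where the
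spectral measures of $\bA_n$ and $\bB_n$ converge to probability measures
$\calA\neq\delta_0$ and $\calB$. \citet{li2024} proved that, around any real
point near which the Stieltjes transform of $\calB$ is bounded, the Stieltjes
transform $m$ of $F$ extends continuously to the real line, and $F$ has a
continuous density that is analytic where it is positive. We give a short
elementary proof. Its main step derives from the Cauchy--Schwarz inequality
that $m$ is $1/3$-H\"older continuous on the whole upper half-plane when its
values are measured in the chordal metric, with an explicit constant that does
not depend on $\calB$. No moment of $\calA$ is needed, and $\calB$ may be a
point mass. We also recover two other known facts: the regularity holds away
from finitely many atoms of $\calB$, and the point masses of $F$ are given by
an explicit formula.

\medskip
\noindent{\bf Keywords}: Random matrices, Mar\v{c}enko--Pastur equation,
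Stieltjes transform, H\"older continuity.
\end{abstract}

\section{Introduction}\label{sec:introduction}

Let $\bX_n$ be a $p\times n$ matrix whose entries are independent copies of a
fixed complex random variable with mean $0$ and variance $1$, where
$p/n\to\gamma\in(0,\infty)$ as $n\to\infty$. We are concerned with the
eigenvalues of
\[
\bW_n=\bB_n+n^{-1}\bX_n^*\bA_n\bX_n
\]
under the following conditions.
\begin{itemize}
\item[\textbf{C1}] $\bA_n$ is a deterministic real diagonal $p\times p$ matrix.
Its empirical spectral distribution tends weakly to a probability measure
$\calA\neq\delta_0$.
\item[\textbf{C2}] $\bB_n$ is an $n\times n$ Hermitian matrix independent of
$\bX_n$. Almost surely, its empirical spectral distribution tends weakly to a
deterministic probability measure $\calB$.
\end{itemize}

The limit of the spectrum is described by Stieltjes transforms. For a
probability measure $\mu$ on $\R$ and $z$ in the open upper half-plane $\Cp$,
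put $m_\mu(z)=\int(\tau-z)^{-1}d\mu(\tau)$. This is a holomorphic map of $\Cp$
into itself, and whenever $s<t$ are not atoms of $\mu$,
\begin{equation}\label{eq:inversion}
\mu([s,t])=\lim_{y\downarrow0}\frac1\pi\int_s^t\Im m_\mu(x+iy)\,dx .
\end{equation}
By the theorem of \citet{marchenko1967}, in the form due to
\citet{silversteinbai1995}, the empirical spectral distribution of $\bW_n$
almost surely has a deterministic weak limit $F$, and $m=m_F$ satisfies
\begin{equation}\label{eq:main}
m(z)=m_\calB\left(z-\gamma\int\frac{u\,d\calA(u)}{1+um(z)}\right),
\qquad z\in\Cp .
\end{equation}
This equation is all that we use about the probability measure $F$.

For $\bB_n=0$, \citet{silversteinchoi1995} deduced from Eq.~\eqref{eq:main}
that $F$ has a continuous density on $\R\setminus\{0\}$, analytic where it is
positive. \citet{couillet2014} treated separable covariance matrices. Adapting
their method, \citet[Theorem~3.1]{li2024} obtained the corresponding theorem
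for general $\calB$, on the set where $m_\calB$ is locally bounded, assuming
that $\calA$ has a second moment and that $\calB$ is not a point mass. That
proof establishes three boundedness lemmas and then shows that any two
subsequential limits of $m$ agree, by means of Fatou's lemma and a pair of
$2\times2$ moment matrices. Analyticity requires a separate nondegeneracy
argument.

Free probability offers another route, because $F$ is the free additive
convolution of $\calB$ with a compound free Poisson law. The analysis of the
semicircular case by \citet{biane1997} was extended to freely infinitely
divisible laws by \citet{bbg2009}, \citet{bwz2020} and \citet{huangwang2022}.
The tool there is a global inversion theorem for functions given by a
Nevanlinna representation; see \citet{bb2005}. General free convolutions were
studied by \citet{belinschi2008,belinschi2014}. The shortest earlier proof of
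boundary continuity that we know is that of \citet{bbh2022}. It realizes the
subordination functions as Denjoy--Wolff points and applies the theorem of
\citet{heins1941} that such points depend continuously on the map, which is
reproved there through weak convergence of Nevanlinna measures. That argument
covers a much larger class of measures than ours. It relies on the boundary
theory of holomorphic self-maps of $\Cp$, however, and does not give a modulus
of continuity.

The present paper proves Li's theorem directly from Eq.~\eqref{eq:main}.
Assuming only $\calA\ne\delta_0$, we show that for all $z_1,z_2\in\Cp$,
\begin{equation}\label{eq:holder}
\frac{|m(z_1)-m(z_2)|}{\sqrt{1+|m(z_1)|^2}\,\sqrt{1+|m(z_2)|^2}}
\le\left(\frac{2|z_1-z_2|}{c^2}\right)^{1/3},
\qquad
c=\gamma\int\frac{u^2\,d\calA(u)}{(1+u^2)^2}>0 .
\end{equation}
The proof consists of expanding a square and applying the Cauchy--Schwarz
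inequality. Wherever $m$ is bounded, Eq.~\eqref{eq:holder} makes it uniformly
continuous, so its boundary values exist and are continuous. The lemma behind
Eq.~\eqref{eq:holder}, taken at $z_1=z_2$, also gives analyticity. The proof of
Li's theorem thus needs no subsequences, no Nevanlinna representation and no
fixed point theory.

The exponent $1/3$ is familiar. It bounds the growth of the density near its
zeros in \citet{biane1997} and \citet{bwz2020}. For quadratic vector equations,
\citet{aek2017} derive $1/3$-H\"older continuity from a stability bound that is
quadratic in the imaginary part of the solution, and Lemma~\ref{lemma:key}
below is a two-point bound of the same kind. We are not aware of an earlier
statement of Eq.~\eqref{eq:holder}.

Section~\ref{sec:preliminary} sets up the notation and derives the basic
identities. Section~\ref{sec:density} contains the proof of the regularity
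theorem, followed by a short treatment of the remaining real points and of the
point masses of $F$.

\section{Preliminary identities}\label{sec:preliminary}

From now on $\gamma>0$, and $\calA\neq\delta_0$ and $\calB$ are arbitrary
probability measures on $\R$. We write $w^*$ for the complex conjugate of $w$,
and set
\[
\langle w\rangle=\sqrt{1+|w|^2},\qquad
\chi(v,w)=\frac{|v-w|}{\langle v\rangle\langle w\rangle},\qquad
\gamma_0=\gamma\big(1-\calA(\{0\})\big)>0 .
\]
Thus $\chi$ is the chordal distance. By Cauchy--Schwarz,
$|1+uw|\le\langle u\rangle\langle w\rangle$. As in \citet{li2024}, let
$\frakN(x,\varepsilon)=\{z\in\Cp:|z-x|\le\varepsilon\}$ and consider the open
set
\[
D=\big\{x\in\R:\ m_\calB\text{ is bounded on }\frakN(x,\varepsilon)
\text{ for some }\varepsilon>0\big\}.
\]

For $u\in\R$ and $w\in\Cp$ we have $|u/(1+uw)|\le1/\Im w$. The function
\[
g(w)=\gamma\int\frac{u\,d\calA(u)}{1+uw}
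\]
is therefore holomorphic on $\Cp$, and
$\Im g(w)=-\gamma\,\Im w\int u^2|1+uw|^{-2}d\calA(u)<0$.
Eq.~\eqref{eq:main} becomes the pair of equations
\begin{equation}\label{eq:system}
m(z)=m_\calB(h(z)),\qquad h(z)=z-g(m(z))\in\Cp .
\end{equation}
For $z\in\Cp$, introduce the bounded functions
\[
a_z(\tau)=\frac1{\tau-h(z)},\qquad b_z(u)=\frac{u}{1+um(z)},
\]
so that $\int a_z\,d\calB=m(z)$ and $\gamma\int b_z\,d\calA=z-h(z)$, and put
\begin{align*}
\alpha(z)&=\int|a_z|^2\,d\calB, &
\alpha(z_1,z_2)&=\int a_{z_1}a_{z_2}\,d\calB,\\
\beta(z)&=\gamma\int|b_z|^2\,d\calA, &
\beta(z_1,z_2)&=\gamma\int b_{z_1}b_{z_2}\,d\calA .
\end{align*}
When $z_1,z_2$ are fixed, we abbreviate $m_j=m(z_j)$, $a_j=a_{z_j}$,
$\alpha_j=\alpha(z_j)$, $\alpha_{12}=\alpha(z_1,z_2)$, and so on.

We need two standard consequences of Eq.~\eqref{eq:system}, which are also the
starting point of \citet{li2024}. Taking imaginary parts gives
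\begin{equation}\label{eq:imaginary}
\Im m(z)=\alpha(z)\Im h(z),\qquad \Im h(z)=\Im z+\beta(z)\Im m(z).
\end{equation}
Hence $(1-\alpha(z)\beta(z))\Im h(z)=\Im z>0$, and so
\begin{equation}\label{eq:less_than_one}
\alpha(z)\beta(z)<1 .
\end{equation}
Taking differences gives $m_1-m_2=\alpha_{12}(h_1-h_2)$ and
$h_1-h_2=z_1-z_2+\beta_{12}(m_1-m_2)$. Hence
\begin{equation}\label{eq:difference}
(m_1-m_2)(1-\alpha_{12}\beta_{12})=\alpha_{12}(z_1-z_2).
\end{equation}

\section{Density and point masses}\label{sec:density}

We identify $F$ with its distribution function. The first theorem below is the
main result.

\begin{theorem}\label{thm:main}
Let $\calA\ne\delta_0$. The limit
$\underline m(x)=\lim_{z\in\Cp\to x}m(z)$ exists in $\mathbb C$ at every
$x\in D$ and is a continuous function of $x\in D$. The function $F$ is
continuously differentiable on $D$, with derivative
\[
f(x)=\frac1\pi\Im\underline m(x),
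\]
and $f$ is real analytic near every $x\in D$ at which $f(x)>0$.
\end{theorem}

\begin{theorem}\label{thm:mass}
Let $\calA\ne\delta_0$, and let $S$ be the finite set
$\{x\in\R:\calB(\{x\})\ge\gamma_0\}$.
\begin{itemize}
\item[(i)] Theorem~\ref{thm:main} remains true with $\R\setminus S$ in place
of $D$.
\item[(ii)] For every $x\in\R$, $F(\{x\})=\max\{\calB(\{x\})-\gamma_0,\,0\}$.
\end{itemize}
\end{theorem}

Theorem~\ref{thm:main} is Theorem~3.1 of \citet{li2024}, without the second
moment condition on $\calA$ and without the exclusion of point masses $\calB$.
The choice $\calB=\delta_0$ gives $D=\R\setminus\{0\}$, so the same proof covers
the density result of \citet{silversteinchoi1995}.

Theorem~\ref{thm:mass} is a complement and plays no part in the proof of
Theorem~\ref{thm:main}. Part~(i) is known in free probability; see
\citet{belinschi2014} and \citet[Section~3]{huangwang2022}. Part~(ii) is
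Theorem~3.2 of \citet{li2024}, and is also a case of the description of the
atoms of a free convolution by \citet{bv1998}. We include both because they
follow quickly from Section~\ref{sec:preliminary}.

\subsection{Proof of Theorem \ref{thm:main}}\label{sec:proof_main}

Eq.~\eqref{eq:difference} calls for a lower bound on
$|1-\alpha_{12}\beta_{12}|$. The double integral in the next proof is the one
isolated by \citet[Lemma~3.4]{li2024}, following \citet{couillet2014}. The
simplification is to integrate out $\tau$ by Cauchy--Schwarz. Since
$\int a_z\,d\calB=m(z)$, this removes both $\calB$ and $h$ from the estimate.

\begin{lemma}\label{lemma:key}
With $c$ as in Eq.~\eqref{eq:holder}, for all $z_1,z_2\in\Cp$,
\[
|1-\alpha_{12}\beta_{12}|\ge\frac c2\,\chi(m_1,m_2^*)^2 .
\]
\end{lemma}

\begin{proof}
We have
\begin{align*}
2|1-\alpha_{12}\beta_{12}|
&\ge\alpha_1\beta_1+\alpha_2\beta_2-2\Re(\alpha_{12}\beta_{12})
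&&\text{by Eq.~\eqref{eq:less_than_one}}\\
&=\gamma\iint\big|a_1(\tau)b_1(u)-a_2(\tau)^*b_2(u)^*\big|^2
\,d\calB(\tau)\,d\calA(u)\\
&\ge\gamma\int\left|\frac{um_1}{1+um_1}-\frac{um_2^*}{1+um_2^*}\right|^2
d\calA(u)
&&\text{by Cauchy--Schwarz in $\tau$}\\
&=\gamma\int\frac{u^2\,|m_1-m_2^*|^2}{|1+um_1|^2\,|1+um_2^*|^2}\,d\calA(u)\\
&\ge c\,\chi(m_1,m_2^*)^2
&&\text{by $|1+uw|\le\langle u\rangle\langle w\rangle$.}\qedhere
\end{align*}
\end{proof}

\begin{lemma}\label{lemma:holder}
Eq.~\eqref{eq:holder} holds for all $z_1,z_2\in\Cp$; that is,
$\chi(m_1,m_2)^3\le2c^{-2}|z_1-z_2|$.
\end{lemma}

\begin{proof}
From $|1+um_j|\le\langle u\rangle\langle m_j\rangle$ and
$\langle u\rangle\ge1$ we get $\beta_j\ge c/\langle m_j\rangle^2$. By
Cauchy--Schwarz and Eq.~\eqref{eq:less_than_one},
\[
|\alpha_{12}|\le(\alpha_1\alpha_2)^{1/2}\le(\beta_1\beta_2)^{-1/2}
\le\langle m_1\rangle\langle m_2\rangle/c .
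\]
Inserting this bound and Lemma~\ref{lemma:key} into Eq.~\eqref{eq:difference}
yields
\[
\chi(m_1,m_2)\,\chi(m_1,m_2^*)^2\le2c^{-2}|z_1-z_2| .
\]
Finally, $\chi(m_1,m_2)\le\chi(m_1,m_2^*)$ because $m_1$ and $m_2$ both lie in
$\Cp$.
\end{proof}

The definition of $D$ enters only through the next lemma, whose proof is a
direct form of the argument for Lemma~3.1 of \citet{li2024}.

\begin{lemma}\label{lemma:bounded}
If $x_0\in D$, then $m$ is bounded on $\frakN(x_0,\varepsilon)$ for some
$\varepsilon>0$.
\end{lemma}

\begin{proof}
Cauchy--Schwarz gives $|m(z)|^2\le\alpha(z)$ and, since $b_z(0)=0$, also
$|z-h(z)|^2\le\gamma_0\beta(z)$. By Eq.~\eqref{eq:less_than_one},
\begin{equation}\label{eq:shift}
|z-h(z)|^2\le\frac{\gamma_0}{\alpha(z)}\le\frac{\gamma_0}{|m(z)|^2},
\qquad z\in\Cp .
\end{equation}
Choose $\varepsilon$ and $K$ such that $|m_\calB|\le K$ on
$\frakN(x_0,2\varepsilon)$, and let $z\in\frakN(x_0,\varepsilon)$. If
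$|z-h(z)|\le\varepsilon$, then $|m(z)|=|m_\calB(h(z))|\le K$. Otherwise
$|m(z)|\le\sqrt{\gamma_0}/\varepsilon$ by Eq.~\eqref{eq:shift}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Fix $x_0\in D$. By Lemma~\ref{lemma:bounded}, there are $M$ and $\varepsilon$
with $|m|\le M$ on $\frakN(x_0,\varepsilon)$. On this set
Lemma~\ref{lemma:holder} gives
\[
|m(z_1)-m(z_2)|\le(1+M^2)\big(2c^{-2}|z_1-z_2|\big)^{1/3}.
\]
So $m$ is uniformly continuous on $\frakN(x_0,\varepsilon)$ and extends
continuously to its closure. In particular, $\underline m$ exists and is
continuous on $J=(x_0-\varepsilon,x_0+\varepsilon)$. Put
$f=\pi^{-1}\Im\underline m$. By Eq.~\eqref{eq:inversion} and bounded
convergence, $F(t)-F(s)=\int_s^tf(x)\,dx$ whenever $s<t$ are continuity points
of $F$ in $J$. These points are dense and $F$ is monotone, so the identity
holds for all $s<t$ in $J$. Hence $F'=f$ on $J$.

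Suppose now that $f(x_0)>0$, so that $m_0=\underline m(x_0)$ lies in $\Cp$. As
$z\to x_0$ in $\Cp$, the point $h(z)$ tends to $h_0=x_0-g(m_0)$, which also
lies in $\Cp$. The function $Z(w)=w+g(m_\calB(w))$ is holomorphic on $\Cp$, and
Eq.~\eqref{eq:system} and the chain rule give
\[
Z(h(z))=z,\qquad Z'(h(z))=1-\alpha(z,z)\beta(z,z).
\]
Apply Lemma~\ref{lemma:key} with $z_1=z_2=z$ and let $z\to x_0$. We obtain
\[
Z(h_0)=x_0,\qquad |Z'(h_0)|\ge\frac c2\,\chi(m_0,m_0^*)^2>0 .
\]
Thus $Z$ maps a neighborhood $U\subset\Cp$ of $h_0$ biholomorphically onto a
neighborhood of $x_0$ in $\mathbb C$. For $z\in\Cp$ close to $x_0$ we have
$h(z)\in U$, and therefore $m(z)=m_\calB\big((Z|_U)^{-1}(z)\big)$. The
right-hand side is holomorphic in a disc centered at $x_0$, so $f$ is real
analytic near $x_0$.
\end{proof}

\begin{remark}
The exponent $1/3$ in Eq.~\eqref{eq:holder} cannot be raised in general. For
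$\gamma=1$, $\calA=(\delta_{-1}+\delta_1)/2$ and $\calB=\delta_0$,
Eq.~\eqref{eq:main} reduces to $m(z)^3-m(z)=1/z$. Hence
$|m(iy)|\sim y^{-1/3}$ as $y\downarrow0$, and
$\chi(m(iy),m(8iy))\ge(1-o(1))\,y^{1/3}$.
\end{remark}

\subsection{Proof of Theorem \ref{thm:mass}}\label{sec:proof_mass}

In this subsection we omit the argument $z$ from $m$, $h$, $\alpha$ and
$\beta$.

\begin{proof}[Proof of (i)]
The proof of Theorem~\ref{thm:main} applies at any real point near which $m$ is
bounded. It therefore suffices to show that $x\in S$ whenever $|m|\to\infty$
along some sequence $z\to x$ in $\Cp$. Along such a sequence,
Eq.~\eqref{eq:shift} gives $\alpha\to\infty$ and $h\to x$. Also
$mb_z(u)\to1$ for each $u\ne0$, so Fatou's lemma and
Eq.~\eqref{eq:less_than_one} yield
\[
\gamma_0\le\liminf|m|^2\beta\le\liminf|m|^2/\alpha .
\]
Let $I=[x-\delta,x+\delta]$ with $\delta>0$. Split $m=\int a_z\,d\calB$ into
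the integrals over $I$ and its complement, and apply Cauchy--Schwarz to the
first. Once $|h-x|\le\delta/2$, this gives
$|m|\le\sqrt{\calB(I)\alpha}+2/\delta$. Since $\alpha\to\infty$, it follows
that $\gamma_0\le\calB(I)$. Letting $\delta\downarrow0$ shows that $x\in S$.
\end{proof}

\begin{proof}[Proof of (ii)]
For any probability measure $\mu$, dominated convergence gives
\begin{equation}\label{eq:atom}
(x-w)\,m_\mu(w)\to\mu(\{x\})\quad
\text{as $w\to x$ in $\Cp$ with $|w-x|/\Im w$ bounded.}
\end{equation}
Take $z=x+iy$ with $y\downarrow0$. Then $ym\to iF(\{x\})$ by
Eq.~\eqref{eq:atom}, and $\Im h\ge y$ by Eq.~\eqref{eq:imaginary}.

Suppose first that $F(\{x\})>0$; in this direction we argue essentially as
\citet{li2024} does. We have $|m|\to\infty$ and
$|mb_z(u)|\le|m|/\Im m\to1$, so by dominated convergence
\[
(z-h)m=\gamma\int mb_z\,d\calA\to\gamma_0 .
\]
In particular $h-x=O(y)$, and Eq.~\eqref{eq:atom} with $\mu=\calB$ and $w=h$
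gives $(x-h)m\to\calB(\{x\})$. Subtracting the two limits, we find
$F(\{x\})=\lim\,(x-z)m=\calB(\{x\})-\gamma_0$.

It remains to check that $F(\{x\})>0$ whenever $q=\calB(\{x\})$ exceeds
$\gamma_0$. Put $\theta=\sqrt{\gamma_0/q}<1$. Since $\alpha\ge q/|x-h|^2$,
Eq.~\eqref{eq:shift} gives $|z-h|\le\theta|x-h|$, and so
$y\ge(1-\theta)|x-h|$. By Eq.~\eqref{eq:imaginary},
\[
y\,\Im m\ge y^2\alpha\ge q(1-\theta)^2 .
\]
Letting $y\downarrow0$ gives $F(\{x\})\ge q(1-\theta)^2>0$.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Ajanki et~al.(2017)]{aek2017}
Ajanki, O., Erd\H{o}s, L., and Kr\"uger, T. (2017).
Singularities of solutions to quadratic vector equations on the complex upper
half-plane. \emph{Comm. Pure Appl. Math.}, 70:1672--1705.

\bibitem[Belinschi(2008)]{belinschi2008}
Belinschi, S.~T. (2008).
The Lebesgue decomposition of the free additive convolution of two probability
distributions. \emph{Probab. Theory Related Fields}, 142:125--150.

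\bibitem[Belinschi(2014)]{belinschi2014}
Belinschi, S.~T. (2014).
$L^\infty$-boundedness of density for free additive convolutions.
\emph{Rev. Roumaine Math. Pures Appl.}, 59:173--184.

\bibitem[Belinschi et~al.(2009)]{bbg2009}
Belinschi, S.~T., Benaych-Georges, F., and Guionnet, A. (2009).
Regularization by free additive convolution, square and rectangular cases.
\emph{Complex Anal. Oper. Theory}, 3:611--660.

\bibitem[Belinschi and Bercovici(2005)]{bb2005}
Belinschi, S.~T. and Bercovici, H. (2005).
Partially defined semigroups relative to multiplicative free convolution.
\emph{Int. Math. Res. Not.}, 2005(2):65--101.

\bibitem[Belinschi et~al.(2022)]{bbh2022}
Belinschi, S.~T., Bercovici, H., and Ho, C.-W. (2022).
On the convergence of Denjoy--Wolff points. arXiv:2203.16728.

\bibitem[Bercovici and Voiculescu(1998)]{bv1998}
Bercovici, H. and Voiculescu, D. (1998).
Regularity questions for free convolution.
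\emph{Oper. Theory Adv. Appl.}, 104:37--47.

\bibitem[Bercovici et~al.(2020)]{bwz2020}
Bercovici, H., Wang, J.-C., and Zhong, P. (2020).
Superconvergence and regularity of densities in free probability.
arXiv:2010.01248.

\bibitem[Biane(1997)]{biane1997}
Biane, P. (1997).
On the free convolution with a semi-circular distribution.
\emph{Indiana Univ. Math. J.}, 46:705--718.

\bibitem[Couillet and Hachem(2014)]{couillet2014}
Couillet, R. and Hachem, W. (2014).
Analysis of the limiting spectral measure of large random matrices of the
separable covariance type. \emph{Random Matrices Theory Appl.}, 3:1450016.

\bibitem[Heins(1941)]{heins1941}
Heins, M. (1941).
On the iteration of functions which are analytic and single-valued in a given
multiply-connected region. \emph{Amer. J. Math.}, 63:461--480.

\bibitem[Huang and Wang(2022)]{huangwang2022}
Huang, H.-W. and Wang, J.-C. (2022).
Regularity results for free L\'evy processes. arXiv:2203.00421.

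\bibitem[Li(2024)]{li2024}
Li, H. (2024).
Analysis of the limiting spectral distribution of large random matrices of the
Mar\v{c}enko--Pastur type. arXiv:2408.10068.

\bibitem[Mar\v{c}enko and Pastur(1967)]{marchenko1967}
Mar\v{c}enko, V.~A. and Pastur, L.~A. (1967).
Distribution of eigenvalues for some sets of random matrices.
\emph{Math. USSR-Sb.}, 1:457--483.

\bibitem[Silverstein and Bai(1995)]{silversteinbai1995}
Silverstein, J.~W. and Bai, Z.~D. (1995).
On the empirical distribution of eigenvalues of a class of large dimensional
random matrices. \emph{J. Multivariate Anal.}, 54:175--192.

\bibitem[Silverstein and Choi(1995)]{silversteinchoi1995}
Silverstein, J.~W. and Choi, S.-I. (1995).
Analysis of the limiting spectral distribution of large dimensional random
matrices. \emph{J. Multivariate Anal.}, 54:295--309.

\end{thebibliography}

\end{document}
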